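# A Short Proof of the Regret Bound for Active Information Acquisition

Claude

*Autonomous unpublished manuscript*

## Abstract

He, Mineiro and Karampatziakis (2016) bound the regret of an information selector by its rate of disagreement with a reference policy. We give a short, self-contained proof with the same constant. The original argument couples the reference with an auxiliary policy and then invokes a guarantee for Learning to Search. Ours observes that one additional part raises the best achievable loss by no more than it can raise the loss itself. The resulting bound holds on every run, including runs that stop too early, a case the coupling does not cover.

## 1. Introduction

A predictor that pays for its input must decide which parts to read and when to stop. He et al. (2016) learn these decisions by imitating a reference policy $\pi^*$ that has access to the label. Their main result, Corollary 1 of their paper, states that a selector $\pi$ with classification error $\epsilon_c$ over a horizon $T$ satisfies

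$$J(\pi)-J(\pi^*)\le T\epsilon_c\left(\Delta_{\max}+\lambda C+(1-\alpha^{-1})Q^*_{\max}\right).$$

Here $J$ is the expected terminal loss, and $\Delta_{\max}+\lambda C$ bounds the effect of one part on the loss. The reference is within a factor $\alpha$ of optimal and has loss at most $Q^*_{\max}$.

The difficulty is that one wrong acquisition can change every later choice of the reference. We avoid following those choices. The best loss achievable from a set $S$ is $\min_U\ell(S\cup U)$, a minimum whose range does not depend on $S$. It therefore inherits the stability of $\ell$, which gives the first two terms of the constant. The loss of the reference is uniformly close to this minimum, which gives the third.

Section 5 proves both this bound and the general guarantee from which He et al. derive it. Neither proof uses the other or any outside result. Section 6 shows that the constant is attained and that the way errors are counted after stopping matters.

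## 2. Related Work

The closest argument, and the only earlier one for this bound that we know, is that of He et al. (2016). They construct a policy that replays the reference's actions after a deviation and compare the terminal sets by exchanging one element. They then substitute the estimate into a theorem of Chang et al. (2015). We keep their splitting of the reference loss into fractions $\alpha^{-1}$ and $1-\alpha^{-1}$. We dispense with the auxiliary policy, the exchange and the cited theorem.

Summing changes in cost-to-go along a trajectory is the performance difference argument of Kakade & Langford (2002), also used by Ross & Bagnell (2014) and Chang et al. (2015). Our Equation 2 and the proof of Theorem 1 are this standard argument written for one run. Ross et al. (2011, Theorem 2.2) use it to bound regret by $uT\epsilon_c$ when no action raises the expert's cost-to-go by more than $u$. Their theorem takes $u$ as given, and here a single early stop can cost $T$ times the desired constant.

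Passing Lipschitz continuity from costs to optimal values is classical in dynamic programming; see Hinderer (2005). Maran et al. (2023) use regularity of value functions to analyze imitation with continuous actions. Our contribution is to notice that the simplest case of this principle, a minimum over subsets, replaces the coupling of He et al.

## 3. The Acquisition Framework

An example $(x,y)$ has $T$ parts, indexed by $[T]=\{1,\dots,T\}$. A task predictor $h$, held fixed in the analysis, makes a prediction $h(S)$ from the parts in $S\subseteq[T]$. Once the example is fixed, $S$ determines that prediction, so we identify a state with its set $S$.

A selector starts from $\emptyset$. At each step it either acquires some $a\notin S$ and moves to $S+a=S\cup\{a\}$, or chooses $\mathrm{STOP}$ and outputs $h(S)$. At $S=[T]$ it must stop.

## 4. Imitating a Reference Policy

**Search space.** A run that acquires $a_1,\dots,a_k$ is a chain

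$$\emptyset=S_0\subset S_1\subset\dots\subset S_k=F,\qquad S_t=S_{t-1}+a_t .$$

The error rates of He et al. average over a state distribution at each of the $T$ steps, so a stopped run must still have a state. We leave it where it is: $S_t=F$ and $a_t=\mathrm{STOP}$ for $k<t\le T$. This is the answer a deterministic selector gives whenever it is queried at $F$. He et al. do not spell out a convention. Section 6.1 shows that their bound would be false if stopped runs were dropped from the count.

**Loss function.** Stopping at $S$ incurs the nonnegative loss

$$\ell(S)=\ell_{\rm task}(h(S),y)+\lambda\,\mathcal C(S),$$

where $\mathcal C$ is the acquisition cost and $\lambda\ge0$.

**Reference policy.** On each example, $\pi^*$ assigns an action to every set. He et al. choose it greedily, but any deterministic rule will do. Let $R(S)\supseteq S$ be the set where it stops when started from $S$, and let $V(S)=\ell(R(S))$. By definition,

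$$V(S)=\begin{cases}V(S+a)&\text{if }\pi^*(S)=a\in[T],\\ \ell(S)&\text{if }\pi^*(S)=\mathrm{STOP}.\end{cases}\tag{1}$$

**Training.** Learning to Search returns the average of policies $\pi_1,\dots,\pi_N$, which draws one of them uniformly and follows it for the whole run (Chang et al., 2015). Our proofs apply to any selector, randomized or not. Expectations are over the example and the selector's randomness, including this draw.

## 5. Analysis

We have $J(\pi)=\mathbb E\,\ell(F)$ and $J(\pi^*)=\mathbb E\,V(\emptyset)$. The regret is therefore the expectation of

$$\ell(F)-V(\emptyset)=\sum_{t=1}^{k}\big[V(S_t)-V(S_{t-1})\big]+\big[\ell(F)-V(F)\big].\tag{2}$$

We first record the general guarantee, although the main bound does not need it. Put $Q(S,a)=V(S+a)$ for an acquisition and $Q(S,\mathrm{STOP})=\ell(S)$. Define

$$c(S,a)=Q(S,a)-\min_bQ(S,b),\qquad \epsilon_N=\frac1T\,\mathbb E\sum_{t=1}^Tc(S_{t-1},a_t),$$

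where $b$ ranges over the actions available at $S$. The average over the $N$ policies is part of the expectation.

**Theorem 1** (He et al., Theorem 1, after Chang et al.). *Every selector satisfies $J(\pi)-J(\pi^*)\le T\epsilon_N$.*

*Proof.* By (1), $V(S)\ge\min_bQ(S,b)$. So the $t$-th summand in (2) is at most $c(S_{t-1},a_t)$. The last bracket is at most $c(S_k,a_{k+1})$ if $k<T$, and is zero if $k=T$. Add the remaining costs, which are nonnegative, and take expectations. ∎

The main bound uses the following parameters of He et al., each valid for every example. Inserting or deleting one part changes the task loss by at most $\Delta_{\max}$ and the acquisition cost by at most $C$. Hence

$$|\ell(S+a)-\ell(S)|\le D:=\Delta_{\max}+\lambda C.\tag{3}$$

The optimal terminal loss from $S$ is

$$L(S)=\min_{U\subseteq[T]}\ell(S\cup U),$$

so $L\le V$. Suboptimality $\alpha\ge1$ means that $V\le\alpha L$ at every state, and $Q^*_{\max}$ is an upper bound on $V$. We write $G=(1-\alpha^{-1})Q^*_{\max}\ge0$.

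Step $t\in[T]$ is a *mistake* if $a_t\ne\pi^*(S_{t-1})$. With $M$ the number of mistakes, the classification error is $\epsilon_c=\mathbb E[M]/T$.

**Theorem 2** (He et al., Corollary 1, for each run). *Every run satisfies $\ell(F)-V(\emptyset)\le(D+G)M$. Consequently,*

$$J(\pi)-J(\pi^*)\le T\epsilon_c\left(\Delta_{\max}+\lambda C+(1-\alpha^{-1})Q^*_{\max}\right).$$

*Proof.* Minimizing $\ell(S\cup U\cup\{a\})\le\ell(S\cup U)+D$ over $U$ gives $L(S+a)\le L(S)+D$. Also $V-L\le(1-\alpha^{-1})V\le G$. Thus

$$V(S+a)\le L(S+a)+G\le L(S)+D+G\le V(S)+D+G.\tag{4}$$

So each acquisition contributes at most $D+G$ to (2), and by (1) it contributes zero unless it is a mistake.

If $\pi^*(F)=\mathrm{STOP}$, the last bracket of (2) is zero. Otherwise the last $T-k$ steps are all mistakes. Since $R(F)$ adds at most $T-k$ parts to $F$, that bracket is then at most $(T-k)D$ by (3).

Summing gives the first claim, and taking expectations gives the second. ∎

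**Discussion.** The single line (4) replaces the comparison of trajectories in the original proof. It uses only insertions, whereas the $\Delta_{\max}$ of He et al. must also bound substitutions.

He et al. define errors relative to $\pi^*(S)$, but the end of their proof counts them relative to a minimizer of $Q(S,\cdot)$. These actions can differ when the reference is suboptimal. Our proof works for either definition, because agreeing with a minimizer also makes the corresponding bracket of (2) nonpositive.

The proof also shows what holds if a wrong stop is counted only once. Let $m$ be the number of mistaken acquisitions and $r=|R(F)\setminus F|$. The reduced count is $M'=m+\mathbf 1[r\ge1]$. The last bracket of (2) is at most $rD$, so

$$\ell(F)-V(\emptyset)\le(D+G)m+rD\le(D+G)M'+D\max(r-1,0).\tag{5}$$

The original proof treats the terminal sets being compared as differing in one element. At a stop this corresponds to $r\le1$, where the extra term vanishes. The first example below shows that the term is needed in general.

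## 6. Examples

Both examples use $\lambda=0$ and the greedy reference, which minimizes the immediate loss. Ties go first to $\mathrm{STOP}$ and then to the smallest index.

### 6.1. Stopping Too Early

Let $T\ge2$ and $\ell(S)=1-|S|/T$. The reference acquires everything, so $V=L=0$, $\alpha=1$ and $D+G=1/T$. Let $\pi$ be the average of two policies, one that stops at once and one that acquires $1,\dots,T$ in order. Its regret is $1/2$ and $\mathbb E[M]=T/2$, so Theorem 2 holds with equality.

Suppose instead that stopped runs were ignored at later steps, either by assigning them no error or by conditioning on the run still being active. Then $T\epsilon_c$ would be $1/2$, and the claimed bound $1/(2T)$ would be smaller than the regret. Inequality (5) holds with equality on both runs.

### 6.2. Misleading the Reference

Let $T=4$ and $j=|S\cap\{1,2,3\}|$, with the following losses.

| | $j=0$ | $j=1$ | $j=2$ | $j=3$ |
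|---|---|---|---|---|
| $4\notin S$ | 6 | 5 | 4 | 2 |
| $4\in S$ | 6 | 6 | 4 | 4 |

Here $D=2$, whether or not substitutions are included. Sets without part 4 have $V=L=2$. Sets containing it have $V=L=4$, except that $V(\{4\})=6$. Hence $\alpha=3/2$, $Q^*_{\max}=6$ and $G=2$.

The selector that acquires part 4 and then stops makes one mistake and has regret $4=D+G$. The constant is therefore attained with a suboptimal reference as well.

## 7. Conclusion

The regret bound for active information acquisition follows from two facts: one part raises the optimal loss by at most $D$, and the reference stays within $G$ of that optimum. A wrong acquisition thus costs at most $D+G$, and a wrong stop costs at most $D$ for each step forgone. The argument does not depend on greediness or on the training procedure, so it applies to any reference with a uniform additive guarantee.
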